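# The Cost of Soundly Certifying Corruption Robustness of Deep ReLU Networks near Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time is needed to certify that a network fails under random input noise with probability at most $p_c$, when false certifications must be rare for *every* network. Crude Monte Carlo needs about $1/p_c$ calls. We give a white-box test for Gaussian or uniform noise whose false positive rate is controlled for every feedforward ReLU network, with no mixing assumption.

Its power is proved for fully connected networks of width and input dimension $n$ and depth $n^{o(1)}$, at an input of norm $\sqrt n$ with noise level at most 1. It holds uniformly over a small spectral neighborhood of a typical Gaussian initialization. For $p_c=\exp(-n^\gamma)$ and fixed $\epsilon>0$, the test certifies those networks whose failure probability is at most $p_c^{1+\epsilon}$. It runs in polynomial time if $\gamma<1/2$, and in time $\exp(n^{2\gamma-1+o(1)})$ if $1/2\le\gamma<1$.

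For $\gamma>1/2$, a fixed noise level and depth at least $20\log n$, the exponent $2\gamma-1$ is optimal under a hardness hypothesis for a planted sparse vector problem. We prove the low-degree version of that hypothesis.

## 1 Introduction

A safety requirement may ask for a failure probability far below anything that testing can observe. A certificate at such a level is only useful if it remains valid for networks that hide their failures from the sampler.

**Corruption robustness assessment**  Let $h$ be a score, positive when the network errs, and let $X\sim\pi_0$ be a noisy version of an input $x_o$. The failure probability is $p=\mathbb P(h(X)>0)$. Given a critical level $p_c$, a test must decide whether to certify the network. Two properties are wanted:

- Soundness at level $\alpha$: every network with $p>p_c$ is certified with probability at most $\alpha$.
- Completeness: networks of interest with $p$ somewhat below $p_c$ are certified with probability at least $1-\alpha$.

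**Soundness versus efficiency**  Crude Monte Carlo has both properties at a cost of order $1/p_c$. Tit, Furon and Rousset [2021] reduce the cost to $O(t\log(1/p_c))$ calls with the Last Particle simulation, where $t$ is the number of Markov moves per particle. Their level $\alpha$ is proved in the limit $t\to\infty$. Some such proviso is unavoidable for a black box, since a small failure region can lie where no query lands. This leaves open whether reading the weights can make a sound test fast, and how fast.

**This work**  answers the question for deep networks near initialization. The test runs a formal check at a few noisy inputs. We prove that if this check passes with probability 0.9, then the score is nearly Gaussian all the way down to probability $p_c$. A mean and a variance then decide the test, so the number of sampled inputs does not depend on $p_c$.

- Theorem 1 proves soundness for every ReLU network, at finite size.
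- Theorem 2 proves completeness for $p\le p_c^{1+\epsilon}$, simultaneously for all networks close to a typical Gaussian initialization of width $n$ and depth $L$. The allowed distance is an inverse polynomial in $L\log n/\epsilon$. The logarithm of the running time is at most $1+\log^2(1/p_c)/n$, up to a polynomial in the same quantity.
- Theorem 3 gives a matching conditional lower bound for $20\log n\le L\le n^{o(1)}$. Proposition 6 shows that this barrier is absent at depth $o(\log n)$.

Table 1: Cost at $p_c=\exp(-n^\gamma)$ for the networks of Theorem 2, with $L=n^{o(1)}$.

| Test | Sound for every network | Cost |
|---|---|---|
| Crude Monte Carlo | yes | about $\exp(n^\gamma)$ calls |
| Last Particle | as $t\to\infty$ | $O(tn^\gamma)$ calls |
| Alg. 1, $0<\gamma<1/2$ | yes | time $n^{O(1)}$ |
| Alg. 1, $1/2\le\gamma<1$ | yes | time $\exp(n^{2\gamma-1+o(1)})$ |

## 2 Related work

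**Statistical assessment**  Baluta et al. [2021] use crude Monte Carlo. Webb et al. [2019] and Tit et al. [2021] use splitting, the latter in the form due to Guyader et al. [2011]. Arief et al. [2020] obtain guarantees from geometric assumptions on the failure set. Levy and Katz [2022] fit a normal law to sampled scores and extrapolate its tail. Their goodness-of-fit test cannot see that tail, and Proposition 3 supplies a checkable condition under which such an extrapolation is valid. Wu et al. [2026] estimate expected outputs and low probabilities for wide random networks from the weights. Their guarantees concern random networks, whereas soundness concerns all of them.

**Formal and incomplete certification**  Exact verification is NP-hard [Katz et al., 2017], and parameter noise does not make it easy [Soltanalian, 2026]. Weng et al. [2019] derive sound probability bounds from linear relaxations. Gaussian concentration gives another sound bound through the product of the spectral norms, but at initialization this loses a factor exponential in $L$ in $\log(1/p)$. Muthukumar and Sulam [2022] improve local Lipschitz bounds by using stable activation patterns.

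**Random networks**  Gradient stability near initialization is established by Allen-Zhu et al. [2019] and Bartlett et al. [2021]. Lipschitz constants are studied by Dirksen et al. [2025]. These results hold with high probability, but they do not provide a check for a given network. From Allen-Zhu et al. we borrow the net argument for products of masked matrices and the separation of nearly zero preactivations from strongly perturbed ones.

**Gaussian approximation**  Gilmer et al. [2019] link corruption and adversarial robustness by isoperimetry. The principle that a slowly varying gradient gives a nearly Gaussian function is due to Chatterjee [2009]. We use a martingale embedding, as do Eldan et al. [2020].

**Computational barriers**  Our bound on sparse submatrices combines the relaxation of d'Aspremont et al. [2007] with the enumeration of Koiran and Zouzias [2014]. Ding et al. [2020] identify the cost $\exp(\tilde\Theta(s^2/n))$ of certifying restricted isometry at sparsity $s$, which is the model for our trade-off. Our lower bound follows the quiet planting strategy of Bandeira et al. [2019]. It starts from a variant of the planted vector problem of Mao and Wein [2021]. Undetectable backdoors were constructed by Goldwasser et al. [2022] and Bogdanov et al. [2026]. Here the relevant quantity is the probability that natural noise triggers the backdoor.

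## 3 A sound approach to corruption robustness assessment

The score is a ReLU network with $L\ge2$ layers:
$$z_0=x,\qquad z_1=W_1x+b_1,\qquad z_\ell=W_\ell\,\mathrm{ReLU}(z_{\ell-1})+b_\ell,\qquad h(x)=z_L\in\mathbb R .$$
For a classifier, one applies the test to each logit difference and divides $p_c$ by the number of rival classes.

The noise is written as an isoprobabilistic transformation,
$$X=x_o+\sigma T(G),\qquad G\sim\mathcal N(0,I),\qquad 0<\sigma\le1,$$
where $T$ acts componentwise. Either $T(g)=g$, which gives Gaussian noise, or $T(g)=2\Phi(g)-1$, which gives uniform noise on an $\ell_\infty$ ball. In both cases $0\le T'\le1$ and $|T''|\le1$.

We write $\bar\Phi=1-\Phi$ and $k=\log(1/p_c)$. Norms are Euclidean or spectral, and $C,c$ denote positive absolute constants. Time counts operations on real numbers.

### 3.1 A formal check at one input

Stack $z_0,\dots,z_L$ into $z\in\mathbb R^N$ and call its coordinates *units*. The output unit is $o$. Then
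$$z=\mathbf W\phi(z)+\mathbf b,\qquad \mathbf b=(x,b_1,\dots,b_L),$$
where $\mathbf W$ is block subdiagonal, and $\phi$ is the identity on input units and ReLU elsewhere. Let $D$ be diagonal, with entry 1 on input units and $\mathbb 1(z_i>0)$ elsewhere. Put
$$R=(I-\mathbf WD)^{-1},\qquad A=R\mathbf W,\qquad\text{so that } R=I+AD .$$
The matrix $A$ collects the Jacobians between all pairs of layers. We define $\nabla h(x)$ as row $o$ of $R$, equivalently of $A$, restricted to the input units. It is the true gradient almost everywhere.

For $\tau>0$, let
$$S=\{o\}\cup\{\text{hidden units } i:\ |z_i|\le\tau\}.$$
A unit that switches state may cause others to switch. The next proposition bounds this cascade.

**Proposition 1.** *Assume $\|R\|\le K$, and $\|A_{FF}\|\le\theta\le1/2$ for every $F=S\cup U$ with $|U|\le s$. Replace $\mathbf b$ by $\mathbf b+u$ with $2K\|u\|<\tau\sqrt s$, and mark the new quantities with primes. Then fewer than $s$ units satisfy $|z_i'-z_i|\ge\tau$. Moreover,*
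$$R'=R+AMR,\qquad A'=A+AMA,\qquad\|\nabla h'-\nabla h\|\le2\theta K,$$
*where $\|M\|\le2$ and $M$ is supported on $F\times F$ for one such $F$.*

*Proof.* Let $z(t)$ correspond to $\mathbf b+tu$, for $t\in[0,1]$. Put $y=z(t)-z$ and $e=\phi(z(t))-\phi(z)-Dy$. Then
$$y=Ae+tRu .$$
We have $|e_i|\le|y_i|$. Also $e_i=0$ if $i$ is an input unit or if $|y_i|\le|z_i|$.

Suppose there is a first time at which at least $s$ units have $|y_i|\ge\tau$. By continuity, fewer than $s$ units then have $|y_i|>\tau$. Choose a set $U$ of $s$ units with $|y_i|\ge\tau$ that contains the latter ones. The vector $e$ is supported on $F=S\cup U$, so $\|y_F\|\le\frac12\|y_F\|+K\|u\|$. This gives $\tau\sqrt s\le2K\|u\|$, a contradiction.

Hence $E=D'-D$ is supported on an admissible $F$. The resolvent identity gives $R'=R+AER'$. Solving for the rows in $F$ yields $R'=R+AMR$ with $M=E(I-A_{FF}E)^{-1}$. Multiplying by $\mathbf W$ gives the formula for $A'$. Since $o\in F$, row $o$ of $AMR$ has norm at most $2\theta K$. $\square$

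Enumerating all sets $U$ is too expensive, so we use a relaxation with an integer parameter $q\ge1$. Let $\|Z\|_{(q)}$ be the largest norm of a submatrix of $Z$ with at most $q$ rows and $q$ columns. For a symmetric matrix $M$, define
$$\nu(M)=\inf\big\{\lambda+\lceil 2s/q\rceil\,\|Z\|_{(q)}\ :\ \lambda\ge0,\ Z=Z^\top,\ M\preceq\lambda I+Z\big\}.$$
Let $\bar A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and let $P_S$ project onto both copies of $S$. Set
$$\Theta(A,S)=\max\big\{\|A_{SS}\|,\ \nu(\bar A),\ \nu(\bar AP_S\bar A)^{1/2}\big\},\qquad\Theta_m(A)=\max_{|S|\le m}\Theta(A,S).$$
The quantity $\Theta(A,S)$ is computed by semidefinite programs of size $N^{O(q)}$. We say that an input **passes the check** if
$$\|R\|\le K\qquad\text{and}\qquad\Theta(A,S)\le\theta/4.\tag{1}$$

**Proposition 2.** *For any set $S$ of units:*

*(a) $\Theta(\cdot,S)$ is a seminorm, bounded by the spectral norm.*

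*(b) $\|A_{FF}\|\le4\,\Theta(A,S)$ whenever $F=S\cup U$ with $|U|\le s$.*

*(c) Let $\Theta_{2m}(A)\le1/2$, and let $M$ be supported on $F\times F$ with $|F|\le m$ and $\|M\|\le2$. Then $\Theta_m(A+AMA)\le2\,\Theta_{2m}(A)$.*

*Proof.* (a) The function $\nu$ is subadditive, positively homogeneous, monotone for $\preceq$, and at most the spectral norm. Conjugation by $\mathrm{diag}(I,-I)$ gives $\nu(-\bar A)=\nu(\bar A)$. For the third term of $\Theta$, apply $\nu$ to
$$(\bar A+\bar B)P_S(\bar A+\bar B)\preceq(1+a)\bar AP_S\bar A+(1+1/a)\bar BP_S\bar B$$
and optimize over $a>0$.

(b) Cutting a vector into $q$-sparse pieces shows that $w^\top Mw\le\nu(M)$ for every $2s$-sparse $w$ with $\|w\|\le1$. Now let $w$ be a unit vector supported on the two copies of $F$. The vector $w_2=w-P_Sw$ is $2s$-sparse, so
$$w^\top\bar Aw\le\|A_{SS}\|+2\|P_S\bar Aw_2\|+w_2^\top\bar Aw_2\le4\,\Theta(A,S).$$

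(c) Put $a=\Theta_{2m}(A)$ and $B=AMA$, and let $|S|\le m$. We have $\bar B=\bar A\,\overline{M^\top}\bar A$ and $\|P_S\bar AP_F\|\le a$. Therefore
$$\|B_{SS}\|\le2a^2,\qquad\bar B\preceq2\bar AP_F\bar A,\qquad\bar BP_S\bar B\preceq4a^2\bar AP_F\bar A .$$
Thus $\Theta(B,S)\le2a^2\le a$, and (a) concludes. $\square$

---

**Algorithm 1** Robustness assessment by checked Gaussian extrapolation

**Require:** $p_c\in(0,0.1]$, $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$; parameters $K\ge1$, $0<\tau\le\theta\le1/2$, $q\ge1$; a number $\Lambda\ge\max(1,\prod_\ell\|W_\ell\|)$

**Ensure:** Cert

1. $N_1\leftarrow\lceil10\log(1/\alpha)\rceil$ and $N_2\leftarrow\lceil C_0\epsilon^{-2}\log(1/\alpha)\rceil$, with $C_0$ a large absolute constant.
2. $\delta\leftarrow\min(\epsilon p_c^2/10,\ \alpha/N_2)$ and $\beta\leftarrow\bar\Phi^{-1}(p_c-\delta)$.
3. $r\leftarrow1+\sqrt{2\log(\Lambda^2/(\theta\delta))}$ and $s\leftarrow\lfloor(2Kr/\tau)^2\rfloor+1$.
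4. $\Delta\leftarrow8K\sqrt\theta\,\max\{r/\beta,\ \sqrt{2\log(32N_2/\alpha)}\}$.
5. Draw $N_1$ inputs from $\pi_0$. If one of them fails (1), **return** False.
6. Draw $N_2$ fresh inputs. Let $\hat\mu$ and $\hat V$ be the empirical mean and variance of $h(X)/\sigma$.
7. **Return** True if and only if $\hat\mu+(1+3\epsilon/100)\,\beta\,(\hat V^{1/2}+3\Delta)\le0$.

---

### 3.2 From a few checks to a Gaussian tail

Let $H(g)=h(x_o+\sigma T(g))/\sigma$, and let $\mu$ and $V$ be the mean and variance of $H(G)$. We use Gaussian isoperimetry [Borell, 1975]: the $r$-neighborhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+r)$.

**Proposition 3.** *With the parameters of Alg. 1, assume that $X$ passes the check with probability at least $0.9$. Then $H(G)$ can be coupled with a standard normal variable $Z$ so that, for all $y>0$,*
$$\mathbb P\big(|H(G)-\mu-\sqrt VZ|>8K\sqrt\theta\,y\big)\le\delta/8+4e^{-y^2/2}.\tag{2}$$

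*Proof.* **Step 1: the gradient is stable.** We have $\nabla H(g)=T'(g)\odot\nabla h(x)$ with $x=x_o+\sigma T(g)$, and $\|\nabla H\|\le\Lambda$ everywhere. Suppose that $x$ passes and $\|g'-g\|\le r$.

By Propositions 1 and 2(b), $\nabla h$ changes by at most $2\theta K$. The factor $T'$ changes by more than $\theta$ on at most $r^2/\theta^2\le s$ coordinates. On those coordinates $\nabla h(x)$ has norm at most $\theta$, by Proposition 2(b). Hence
$$\|\nabla H(g)\|\le K,\qquad\|\nabla H(g')-\nabla H(g)\|\le2\theta K+\theta K+\theta\le4\theta K.\tag{3}$$

**Step 2: overlaps concentrate.** For $t\in[0,1]$ and independent standard Gaussian vectors $Z_0,Z_1,Z_2$, put
$$G_i=\sqrt t\,Z_0+\sqrt{1-t}\,Z_i,\qquad O_t=\langle\nabla H(G_1),\nabla H(G_2)\rangle .$$
Let $a_t$ be a median of $O_t$, and let $\eta=16\theta K^2$. With probability at least $0.3>\Phi(-1)$, both inputs pass and $O_t\le a_t$. On this event, moving $(Z_0,Z_1,Z_2)$ by at most $r$ changes $O_t$ by at most $\eta$, by (3). The same holds with $O_t\ge a_t$. Isoperimetry gives
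$$\mathbb P(|O_t-a_t|>\eta)\le2\bar\Phi(r-1)\le\theta\delta/\Lambda^2 .$$
Since $|O_t|\le\Lambda^2$, we get $\mathbb E(|O_t-a_t|-\eta)_+\le2\theta\delta\le\eta\delta/8$. Consequently,
$$|\mathbb EO_t-a_t|\le2\eta,\qquad\mathbb E(|O_t-\mathbb EO_t|-3\eta)_+\le\eta\delta/8.\tag{4}$$

**Step 3: time change.** Let $B$ be a Brownian motion in the input space, and let $\mathcal M_t=\mathbb E[H(B_1)\mid B_t]-\mu$. By Itô's formula,
$$\langle\mathcal M\rangle_1=\int_0^1\big\|\mathbb E[\nabla H(B_1)\mid B_t]\big\|^2dt .$$
The integrand has the law of $\mathbb E[O_t\mid Z_0]$. In particular,
$$\mathbb EO_t\ge0,\qquad V=\int_0^1\mathbb EO_t\,dt.\tag{5}$$
Jensen's inequality and (4) give $\mathbb E(|\langle\mathcal M\rangle_1-V|-3\eta)_+\le\eta\delta/8$. So $|\langle\mathcal M\rangle_1-V|\le4\eta$ except with probability $\delta/8$.

By the Dambis–Dubins–Schwarz theorem [Revuz and Yor, 1999, Ch. V], $\mathcal M_1=\tilde B(\langle\mathcal M\rangle_1)$ for a scalar Brownian motion $\tilde B$ on an enlarged space. The case $V=0$ is trivial, so set $Z=\tilde B(V)/\sqrt V$. By the reflection principle on each side of $V$,
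$$\mathbb P\Big(\sup_{t\ge0,\ |t-V|\le4\eta}|\tilde B(t)-\tilde B(V)|>y\sqrt{4\eta}\Big)\le4e^{-y^2/2}.$$
Finally, $\sqrt{4\eta}=8K\sqrt\theta$. $\square$

### 3.3 The assessment as a statistical test

**Theorem 1.** *For every ReLU network, every $x_o$, and all admissible parameters of Alg. 1:*

*(i) If $p>p_c$, then $\mathbb P(\mathsf{Cert}=\mathsf{True})\le\alpha$.*

*(ii) Suppose that $X$ passes the check with probability at least $1-\alpha/(2N_1)$, and that $\sqrt V\ge100\Delta/\epsilon$. If $p\le p_c^{1+\epsilon}$, then $\mathbb P(\mathsf{Cert}=\mathsf{True})\ge1-\alpha$.*

*Proof.* If the passing probability is below $0.9$, line 5 is cleared with probability at most $0.9^{N_1}\le\alpha$. This case does not occur in (ii). We may therefore assume (2). Write $\epsilon'=\epsilon/100$, and note that $\beta\ge1$ and $r\ge3$.

Taking $y=r$ in (2) gives
$$\mathbb P\big(|H(G)-\mu-\sqrt VZ|>\beta\Delta\big)\le\delta.\tag{6}$$
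Taking $y=\sqrt{2\log(32N_2/\alpha)}$ shows that the $N_2$ sampled values all lie within $\Delta$ of independent $\mathcal N(\mu,V)$ variables, except with probability $\alpha/4$. For $C_0$ large, Gaussian and chi-square tail bounds then give, with probability at least $1-\alpha/2$,
$$|\hat\mu-\mu|\le\epsilon'\sqrt V+\Delta,\qquad|\hat V^{1/2}-\sqrt V|\le\epsilon'\sqrt V+\Delta.\tag{7}$$

(i) Under (7),
$$\mu+\beta(\sqrt V+\Delta)\le\hat\mu+\beta\big((1+\epsilon')\sqrt V+2\Delta\big)\le\hat\mu+(1+3\epsilon')\beta(\hat V^{1/2}+3\Delta).$$
If the right side is nonpositive, then (6) gives $p\le\bar\Phi(\beta)+\delta=p_c$. A false certification therefore requires (7) to fail.

(ii) Define $\beta'$ by $\bar\Phi(\beta')=p_c^{1+\epsilon}+\delta$, and let $f=-\log\bar\Phi$. Then $f(\beta)\le k+\epsilon/10$ and $f(\beta')\ge(1+\epsilon)k-\epsilon/10$. As $k\ge2$, we get $f(\beta')/f(\beta)\ge1+0.8\epsilon$.

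For $x\ge1$, the Mills ratio bound gives $xf'(x)\le x^2+1\le4f(x)$. So $f(x)/x^4$ is nonincreasing there, and
$$\beta'/\beta\ge(1+0.8\epsilon)^{1/4}\ge1+15\epsilon'.$$
By (6), $\mu\le\beta\Delta-\beta'\sqrt V$. Using (7) and $\Delta\le\epsilon'\sqrt V$, the statistic of line 7 is at most
$$\beta\sqrt V\,\big[3\epsilon'-(1+15\epsilon')+(1+3\epsilon')(1+5\epsilon')\big]<0 .$$
Line 5 is cleared with probability at least $1-\alpha/2$, which completes the proof. $\square$

## 4 Completeness and efficiency on deep networks

A **He network** has input dimension $n$, hidden layers of width $n$, zero biases, and independent $\mathcal N(0,2/n)$ weights. Another network of the same shape is **$\omega$-close** to it if
$$\|W_\ell'-W_\ell\|\le\omega\quad(\ell\le L),\qquad\|b'_\ell\|\le\omega\sqrt n\quad(\ell<L).$$
Its output bias is arbitrary. The perturbation may depend in any way on the initial weights and on $x_o$. Analyses of lazy training keep gradient descent in neighborhoods of this kind [Allen-Zhu et al., 2019].

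**Theorem 2.** *There is an absolute constant $C_*$ such that the following holds for all large $n$. Let $\|x_o\|=\sqrt n$, $p_c\le0.1$, $\epsilon\in(0,1]$ and $\alpha\in[1/n,1/2]$. Let $\kappa\ge L\log n/\epsilon$, and assume $\kappa^{C_*}\log(1/p_c)\le n$. Then Alg. 1 can be tuned to be sound at level $\alpha$ and to run in time*
$$n^{O\left(1+\kappa^{C_*}\log^2(1/p_c)/n\right)}.$$
*With probability at least $1-n^{-3}$ over a He network, every $\kappa^{-C_*}$-close network with $p\le p_c^{1+\epsilon}$ is certified with probability at least $1-\alpha$.*

The proof gives $C_*=800$, which we have not optimized. It rests on the following proposition, proved in Appendix A. Put
$$\psi=\lceil2s/q\rceil\sqrt{q\log n/n}.$$

**Proposition 4.** *Let $n$ be large, $\kappa\ge L\log n$, $\psi\le\tau\le\kappa^{-12}$ and $\omega=\tau^2$. Fix $x$ with $\sqrt n/2\le\|x\|\le2\sqrt n$. Fix a diagonal matrix $\Gamma$ with $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\ge n/4$.*

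*With probability at least $1-n^{-8}$, a He network $h$ has $\max_\ell\|W_\ell\|\le3$ and $\|\Gamma\nabla h(x)\|\ge1/3$. On the same event, every $\omega$-close network $h'$, at every $x'$ with $\|x'-x\|\le\omega\sqrt n$, satisfies*
$$\|R'\|\le\kappa^4,\qquad\Theta(A',S')\le\kappa^3\sqrt\tau/8,\qquad\|\nabla h'(x')-\nabla h(x)\|\le\kappa^5\sqrt\tau .$$

*Proof of Theorem 2.* **Step 1: parameters.** Decline to certify if some $\|W_\ell\|>4$, which preserves soundness. Otherwise take
$$\Lambda=4^L,\quad K=\kappa^4,\quad\theta=\kappa^{-60},\quad\tau=\kappa^{-126},\quad q=\Big\lceil\frac{16s^2\log n}{n\tau^2}\Big\rceil .$$
Then $r^2\le C(k+L+\log n)\le C\kappa k$ and $\beta^2\ge ck$. For large $n$ it follows that
$$s\le\kappa^{262}k,\qquad q\le1+\kappa^{778}k^2/n,\qquad\Delta\le C\kappa^{-25.5}.$$
This gives the running time. The assumption $\kappa^{800}k\le n$ implies $16s\log n\le n\tau^2$. Hence
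$$\psi\le2s\sqrt{\frac{\log n}{qn}}+\sqrt{\frac{q\log n}{n}}\le\frac\tau2+\sqrt{\frac{\log n}n}+\frac{4s\log n}{n\tau}\le\tau .$$

**Step 2: the check passes.** We apply Proposition 4 at $x=X$ and $\Gamma=\mathrm{diag}\,T'(G)$. Its conditions hold with probability $1-e^{-cn}$, since $\mathbb E\|X\|^2\in[n,2n]$ and $\mathbb E\|\Gamma\|_F^2>n/3$.

We use it at two scales: $\tau$, and $\tau_1=\kappa^{-12}$ with $\omega_1=\kappa^{-24}$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-3}$ over the He network, both conclusions hold for all $G$ outside a set of measure $n^{-3}$. Fix such a He network $h_0$ and any $\kappa^{-800}$-close network $h$.

The first scale shows that $h$ passes (1) with probability at least $1-n^{-3}\ge1-\alpha/(2N_1)$. There is a factor 2 of slack in the bound on $\Theta$. So upper bounds of inverse polynomial accuracy from the semidefinite programs suffice.

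**Step 3: the variance is not too small.** Use the notation of Proposition 3, and let $1-t\le\omega_1^2/8$. With probability $1-o(1)$,
$$\|G_1-G_2\|\le\omega_1\sqrt n,\qquad\|G_1-G_2\|_\infty\le\omega_1\log n .$$
By the second scale at $G_1$, both $\nabla H(G_1)$ and $\nabla H(G_2)$ then lie within $2/\kappa$ of $\Gamma\nabla h_0(X)$. This vector has norm at least $1/3$. So $a_t\ge1/10$, and (4) gives $\mathbb EO_t\ge1/12$.

By (5), $V\ge\omega_1^2/96$. Since $\epsilon\ge1/\kappa$, we obtain $\sqrt V\ge\kappa^{-24}/10\ge100\Delta/\epsilon$. Theorem 1 concludes. $\square$

**Efficiency**  For fixed $\epsilon$ and $L=n^{o(1)}$, we can take $\kappa=n^{o(1)}$. This gives the last two rows of Table 1. One may also take $\epsilon=1/k$. The test then separates $p>p_c$ from $p\le p_c/e$, in polynomial time as long as $kL\le n^c$.

## 5 A matching conditional lower bound

### 5.1 The planted sparse vector problem

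Let $d=\lfloor n/4\rfloor$. In the problem $\mathrm{PSV}(n,L,\rho)$, one observes $n(L-1)$ vectors in $\mathbb R^d$ and must distinguish two cases with error probability $o(1)$.

- Null: the vectors are independent and standard Gaussian.
- Planted: a unit vector $u$ is drawn uniformly. The vectors are then independent copies of $\xi u+(I-uu^\top)Z$, where
$$\xi=\sqrt{0.9}\,\chi+\sqrt{0.1}\,Z',\qquad\chi=\frac{B-\rho}{\sqrt{\rho(1-\rho)}} .$$

Here $B\sim\mathrm{Bernoulli}(\rho)$, $Z\sim\mathcal N(0,I_d)$ and $Z'\sim\mathcal N(0,1)$ are independent. The two cases have the same mean and covariance.

**Hypothesis H.** *Fix $\gamma\in(1/2,1)$ and $a>0$. If $L=n^{o(1)}$ and $\rho n$ is of order $n^\gamma$, then no algorithm solves $\mathrm{PSV}(n,L,\rho)$ in time $\exp(n^{2\gamma-1-a})$.*

This is a one-sided variant of the problems of Ding et al. [2020] and Mao and Wein [2021], whose planted entries have random signs. Random sign flips reduce it to its symmetrized version, so H is at least as strong as the corresponding symmetric hypothesis. Appendix C proves the following evidence for H.

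**Proposition 5.** *Let $\rho\le1/2$ and $\mathcal D=o(\rho^2n/L^2)$. Every polynomial of degree at most $\mathcal D$ with null mean $0$ and null variance $1$ has planted mean $o(1)$.*

Low-degree bounds do not prove hardness, and they can mispredict it [Jia and Vijayaraghavan, 2026]. H remains an assumption.

### 5.2 Robust networks that are hard to certify

**Theorem 3.** *Fix $\sigma\in(0,1]$ and $\gamma\in(1/2,1)$. Let $p_c=\exp(-n^\gamma)$, $\|x_o\|=\sqrt n$ and $20\log n\le L\le n^{o(1)}$. Consider a He network with its output bias set to $-\sqrt n$.*

*(i) With probability $1-o(1)$, its failure probability is at most $\exp(-n^{1-o(1)})$.*

*(ii) Suppose a test is sound at level $1/3$ and runs in time $\mathcal T$. Suppose that, with probability $1-o(1)$ over this network, it certifies with probability at least $2/3$. Then $\mathrm{PSV}(n,L,c\sigma^2n^{\gamma-1})$ can be solved in time $O(\mathcal T\log n)+n^{O(1)}$.*

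*In particular, under H, no such test has $\mathcal T\le\exp(n^{2\gamma-1-a})$ for a fixed $a>0$.*

By (i) and Theorem 2, Alg. 1 is such a test, with $\mathcal T=\exp(n^{2\gamma-1+o(1)})$. The two exponents agree.

*Proof.* (i) Use Proposition 4 with $\kappa=L\log n$, $\tau=\kappa^{-12}$ and $s=q=1$. With probability $1-o(1)$ over the network, two bounds hold for at least half of the noise vectors. First, $h(X)\le-\sqrt n+\log n$, because the last layer is Gaussian and its input has norm $O(\sqrt n)$ (Appendix A, Step 1). Second, $\|\nabla h\|\le\kappa^4$ within distance $\kappa^{-24}\sqrt n$ of $X$. Thus $h<0$ on that ball, and isoperimetry gives $p\le\bar\Phi(\kappa^{-24}\sqrt n)$.

(ii) The idea is that a ReLU layer keeps half the energy of a typical signal, but all the energy of a nonnegative one. We use the planted vector to hide a path along which the signal stays mostly nonnegative.

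**Step 1: building a network from the data.** Arrange the observations as the rows of $Y_1,\dots,Y_{L-1}\in\mathbb R^{n\times d}$. Pad each block with fresh Gaussian columns to obtain $\tilde Y_\ell\in\mathbb R^{n\times n}$. Let $O_0=I$. For $\ell\ge1$, let $O_\ell$ be an orthogonal matrix, computed from $Y_\ell$, whose first $d$ columns are $Y_\ell(Y_\ell^\top Y_\ell)^{-1/2}$. Set
$$W_\ell=\sqrt{2/n}\;\tilde Y_\ell O_{\ell-1}^\top\qquad(\ell<L).$$
Draw $W_L$ afresh with $\mathcal N(0,2/n)$ entries. Let $h_\pm$ be the two networks with last layer $\pm W_L$ and output bias $-\sqrt n$. Under the null, each has exactly the law in the theorem, by rotation invariance.

**Step 2: amplification in the planted case.** Put $\bar u=(u,0)\in\mathbb R^n$ and $w_\ell=O_\ell\bar u$. Condition on $u$ and on the blocks before $\ell$. Let $y$ be a fixed vector with $t=\langle w_{\ell-1},y\rangle\ge0$. Appendix B shows that, with probability $1-O(n^{-1/4})$, the vector $y'=\mathrm{ReLU}(W_\ell y)$ satisfies
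$$\langle w_\ell,y'\rangle\ge1.13\,t-C_1\sqrt\rho\,\|y\|,\qquad\|y'\|\le1.01\|y\|+1.5\,t,\tag{8}$$
where $C_1$ is an absolute constant.

Let $\vartheta=40C_1\sqrt\rho=o(1)$. If $t\ge\vartheta\|y\|$, then (8) gives $\langle w_\ell,y'\rangle\ge1.1t\ge\vartheta\|y'\|$. This condition therefore propagates through the layers. It holds at the input for every $x$ in
$$\mathcal E_u=\{x:\ \|x\|\le3\sqrt n,\ \langle\bar u,x\rangle\ge3\vartheta\sqrt n\}.$$
Fix such an $x$. With probability $1-o(1)$, the last hidden layer has norm at least $1.1^{L-1}\ge n^{1.8}$. Since $W_L$ is independent, $\max(h_+(x),h_-(x))>0$ with probability $1-o(1)$, uniformly in $u$ and $x\in\mathcal E_u$.

Now apply Fubini's theorem to $\pi_0(\cdot\mid\mathcal E_u)$. With probability $1-o(1)$, one of $h_\pm$ has failure probability at least $\pi_0(\mathcal E_u)/3$.

**Step 3: natural noise reaches $\mathcal E_u$.** Let $\lambda=250C_1\sqrt{\rho n}/\sigma$. With probability $1-o(1)$ over $u$, we have $|\langle\bar u,x_o\rangle|\le\log n$ and $\lambda\|u\|_\infty\le1$.

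For both noise models, $b\,\mathbb ET(Z'+b)\ge b^2/2$ when $|b|\le1$. So $\langle\bar u,T(G+\lambda\bar u)\rangle$ has mean at least $\lambda/2$ and variance at most 1. It follows that $x_o+\sigma T(G+\lambda\bar u)\in\mathcal E_u$ with probability at least $1/2$.

The Neyman–Pearson lemma for a Gaussian shift gives $\pi_0(\mathcal E_u)\ge\bar\Phi(\lambda)$. This exceeds $3p_c$ when $\rho=c\sigma^2n^{\gamma-1}$ with $c$ small enough.

**Step 4: the decision.** Run the test $\lceil\log n\rceil$ times on each of $h_\pm$. Answer "null" if both are certified in a majority of the runs. Under the null, this happens with probability $1-o(1)$ by assumption. In the planted case, one of the two networks has $p>p_c$ with probability $1-o(1)$. Soundness then makes the answer "null" occur with probability $o(1)$. $\square$

### 5.3 Where the barrier comes from

**Proposition 6.** *In Theorem 2, assume in addition that $\kappa\ge5^L$. Then the same guarantees hold in polynomial time. For fixed $\epsilon$ and $L=o(\log n)$, this covers $p_c=\exp(-n^\gamma)$ for every fixed $\gamma\in(0,1)$.*

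*Proof.* Replace (1) by the condition $\max_{|U|\le s}\|A_{o,S\cup U}\|\le\theta$, which is checked by sorting one row of $A$.

Since all $\|W_\ell\|\le4$, we have $\|R\|\le\sum_{j\le L}4^j\le\kappa$ at every input. An input change of norm at most $r$ thus moves $z$ by at most $\kappa r$, and moves fewer than $s$ units by $\tau$ or more. The identity $R'-R=AER'$ gives $\|\nabla h'-\nabla h\|\le\theta\kappa$. Hence (3) holds, and this is all that Theorem 1 uses. The new check is implied by (1), so completeness is unchanged. $\square$

The barrier also disappears if the assessor draws the initialization and verifies that the submitted network is close to it. By Step 2 of the proof of Theorem 2, line 5 of Alg. 1 can then be skipped, at an extra error probability of $n^{-3}$.

## 6 Conclusion

Reading the weights makes it possible to certify very small failure probabilities with a guarantee valid for every ReLU network. For the deep networks near initialization studied here, the test is asymptotically sharp in $\log(1/p)$. It runs in polynomial time down to $p_c=\exp(-n^{1/2-o(1)})$. Below that level, the logarithm of its cost is $\log^2(1/p_c)/n$ up to factors $n^{o(1)}$. Under H, this is optimal for fixed noise level and depth at least $20\log n$.

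There are three limitations. Completeness is established only near Gaussian initialization, although Theorem 1(ii) gives a criterion for any network. The polynomial factors are large, so Theorem 2 gives no information at current widths, and no experiment is reported. Finally, the lower bound depends on H.

## A Proof of Proposition 4

The assumptions imply $\tau\ge n^{-1/2}$, $L\le n^{1/24}$, $q\log n\le n$ and $N\le n^2$. Put $m=\lceil5\tau nL\rceil$, so that $4m\le n$.

**Step 1: products of masked matrices.** For $0\le j\le\ell<L$, let
$$J_{\ell,j}=D_\ell W_\ell\cdots D_{j+1}W_{j+1},\qquad J_{j,j}=I .$$
Condition on the layers before $\ell$, suppose that their output $y$ is nonzero, and fix $v\neq0$. For a row $w$ of $W_\ell$, the symmetry $w\to-w$ shows that $\mathbb 1(\langle w,y\rangle>0)$ is a fair coin independent of $\langle w,v\rangle^2$.

Thus $\|D_\ell W_\ell v\|^2/\|v\|^2$ has the law of $\frac2n\sum_iB_iZ_i^2$, with independent fair coins $B_i$ and standard normals $Z_i$. By Bernstein's inequality, it lies within $1/(2L)$ of 1 except with probability $2e^{-cn/L^2}$. Taking products, first along the forward pass and then for any fixed $v$, gives
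$$\tfrac12\|v\|^2\le\|J_{\ell,j}v\|^2\le2\|v\|^2\tag{9}$$
except with probability $4Le^{-cn/L^2}$. In particular, $n/8\le\|\phi(z_\ell)\|^2\le8n$ for $\ell<L$.

Split the coordinates into $O(L^2)$ blocks of size at most $c'n/L^2$, with $c'$ small. Applying (9) on a $1/2$-net of the unit sphere of each block gives $\|J_{\ell,j}\|\le CL$. Also, $\|W_\ell\|\le3$ except with probability $e^{-cn}$.

Since $A=\mathbf W(I+DA)$, block row $\ell$ of $A$ equals $W_\ell Q_\ell$, where
$$Q_\ell=(J_{\ell-1,0},\dots,J_{\ell-1,\ell-1},0,\dots,0)$$
is independent of $W_\ell$. For large $n$ we obtain
$$\|Q_\ell\|\le CL^{3/2},\qquad\|A\|,\|R\|\le CL^2\le\kappa^2/100.\tag{10}$$

**Step 2: the gradient and the small preactivations.** Given the hidden layers, $\Gamma\nabla h(x)$ is a centered Gaussian vector with covariance of norm at most $CL^2/n$. By (9) on the basis vectors, its expected squared norm is at least $1/4$. Gaussian concentration gives $\|\Gamma\nabla h(x)\|\ge1/3$.

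Given the previous layers, the coordinates of $z_\ell$ are independent Gaussians of variance at least $1/4$. Each lies in $[-2\tau,2\tau]$ with probability at most $3.2\tau$. By Chernoff's bound, at most $5\tau n$ of them do. Therefore
$$\big|\{o\}\cup\{\text{hidden } i:|z_i|\le2\tau\}\big|\le m.\tag{11}$$
Steps 1 and 2 fail with total probability at most $n^{-10}$.

**Step 3: one Gaussian block row.** Fix $Q$ with $\|Q\|\le1$. Let $B$ be the $N\times N$ matrix with block row $W_\ell Q$ and zeros elsewhere. We claim that, with probability at least $1-n^{-10}$,
$$\Theta_{4m}(B)\le C\big(\sqrt\psi+\sqrt{m\log n/n}\big).\tag{12}$$
For a fixed set $S$, the map $W_\ell\mapsto\Theta(B,S)$ is 1-Lipschitz by Proposition 2(a). By Gaussian concentration and a union bound over at most $(N+1)^{4m}$ sets, it suffices to bound its expectation.

The standard Gaussian matrix bound gives $\mathbb E\|B_{SS}\|\le C\sqrt{m/n}$. Let $M=\bar BP_S\bar B$. For a unit vector $w$, the vector $\bar Bw$ is centered Gaussian with covariance at most $(2/n)I$. This has two consequences:

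- $w^\top\bar Bw$ is centered Gaussian with variance at most $2/n$.
- $w^\top Mw=\|P_S\bar Bw\|^2$ has mean at most $16m/n$. It deviates from its mean by more than $C(\sqrt{mt}+t)/n$ with probability at most $2e^{-t}$.

For symmetric $Z$, we have $\|Z\|_{(q)}\le2\max_w|w^\top Zw|$, where $w$ ranges over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2q$. These nets contain at most $e^{Cq\log n}$ points in total. Hence
$$\mathbb E\|\bar B\|_{(q)}+\mathbb E\|M-\mathbb EM\|_{(q)}\le C\sqrt{q\log n/n}.$$
In the definition of $\nu$, choose $(\lambda,Z)=(0,\bar B)$ and $(16m/n,\,M-\mathbb EM)$ respectively. This gives $\mathbb E\nu(\bar B)\le C\psi$ and $\mathbb E\nu(M)\le16m/n+C\psi$, which proves (12).

Apply (12) to each block row of $A$, conditionally on the earlier layers. By (10) and subadditivity,
$$\Theta_{4m}(A)\le CL^3\sqrt{\tau\log n}\le\kappa^3\sqrt\tau/100.\tag{13}$$
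The total failure probability is at most $n^{-8}$. The rest of the proof is deterministic.

**Step 4: changing the weights.** Take an $\omega$-close network. Its output bias affects none of $R',A',S',\nabla h'$, so set it to zero.

Consider the intermediate network with weights $\mathbf W'$ and bias vector $\tilde{\mathbf b}=\mathbf b-(\mathbf W'-\mathbf W)\phi(z)$. It has the same $z$ and $D$ as the He network. Its matrices satisfy $\tilde R-R=\tilde R(\mathbf W'-\mathbf W)DR$, and $\|\mathbf W'-\mathbf W\|\le\omega$. By (10), both $\|\tilde R-R\|$ and $\|\tilde A-A\|$ are at most $\omega\kappa^4\le\sqrt\tau$. With (13), this gives
$$\|\tilde R\|,\|\tilde A\|\le\kappa^2/2,\qquad\Theta_{4m}(\tilde A)\le\kappa^3\sqrt\tau/16\le1/2 .$$

**Step 5: changing the biases and the input.** Move $\tilde{\mathbf b}$ to $\mathbf b'=(x',b_1',\dots,b_L')$. The displacement has norm at most $C\omega\sqrt{nL}$. Since $\kappa^2\sqrt\tau\le\kappa^{-4}$, we have $C\kappa^2\omega\sqrt{nL}<\tau\sqrt m$. By (11), Proposition 1 applies to the intermediate network with $m$ in place of $s$.

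Fewer than $m$ units move by $\tau$ or more, so (11) gives $|S'|\le2m$. Moreover, $A'=\tilde A+\tilde AM\tilde A$ with $M$ supported on at most $2m$ units. Proposition 2(c) gives $\Theta(A',S')\le\kappa^3\sqrt\tau/8$. Finally,
$$\|R'\|\le\frac{\kappa^2}2+\frac{\kappa^4}2\le\kappa^4,\qquad\|\nabla h'(x')-\nabla h(x)\|\le\sqrt\tau+\frac{\kappa^5\sqrt\tau}{16}\le\kappa^5\sqrt\tau.\qquad\square$$

## B Proof of inequality (8)

Drop the index $\ell$. Write $O_{\ell-1}^\top y=t\bar u+bv$, where $v\perp\bar u$ is a unit vector and $0\le b\le\|y\|$. Then
$$y'=\sqrt{2/n}\;\mathrm{ReLU}(t\xi+b\zeta),\qquad\xi=\tilde Y\bar u,\quad\zeta=\tilde Yv .$$
The entries of $\xi$ are independent with the planted law, and $\zeta$ is an independent standard Gaussian vector. Let $P$ be the set of rows whose Bernoulli variable equals 1. Since $\rho n\ge\sqrt n$, each estimate below holds with probability $1-O(n^{-1/4})$.

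**Step 1: the gain along $\xi$.** Chebyshev's inequality and Gaussian tail bounds give
$$\|\xi\|^2\sim n,\qquad\|\xi_P\|^2\sim0.9n,\qquad\|\mathrm{ReLU}(\zeta)\|^2\sim n/2,$$
$$\|\zeta_P\|^2\le2\rho n,\qquad|\langle\xi,\mathrm{ReLU}(\zeta)\rangle|\le n\sqrt\rho,\qquad\xi_i>0\ \text{ for } i\in P .$$
The second inequality of (8) follows from the triangle inequality.

By monotonicity, $\xi_i[\mathrm{ReLU}(t\xi_i+b\zeta_i)-\mathrm{ReLU}(b\zeta_i)]\ge0$ for every $i$. For $i\in P$, this quantity is at least $\xi_i(t\xi_i-b|\zeta_i|)$. Summing over $i$ and writing $\hat\xi=\xi/\|\xi\|$, we get
$$\langle\hat\xi,y'\rangle\ge(0.9\sqrt2-o(1))\,t-C\sqrt\rho\,\|y\|.\tag{14}$$

**Step 2: $w$ is aligned with $\xi$.** Let $\Sigma=Y^\top Y$, so that $w=Y\Sigma^{-1/2}u$. Hölder's inequality for the spectral measure of $u$ gives
$$\langle w,\xi\rangle=u^\top\Sigma^{1/2}u\ge(u^\top\Sigma u)^{3/2}/\|\Sigma u\| .$$
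Here $u^\top\Sigma u=\|\xi\|^2$ and $\|\Sigma u\|^2=\|\xi\|^2(\|\xi\|^2+\chi^2_{d-1})$, with $\chi^2_{d-1}$ a chi-square variable. Therefore
$$\langle w,\hat\xi\rangle\ge\sqrt{4/5}-o(1).\tag{15}$$

**Step 3: the rest of $w$ contributes little.** The vector $\tilde Y^\top w$ has norm at most $C\sqrt n$. Its law is invariant under orthogonal maps of the first $d$ coordinates that fix $u$, and under orthogonal maps of the last $n-d$ coordinates. Since $v\perp\bar u$, concentration on the sphere gives
$$|\langle w,\zeta\rangle|=|\langle\tilde Y^\top w,v\rangle|\le C\log n .$$
Also $|\langle\hat\xi,\zeta\rangle|\le\log n$ and $\|\zeta\|^2\sim n$. So the component of $w$ in $\mathrm{span}(\xi,\zeta)$ orthogonal to $\xi$ has norm $O(\log n/\sqrt n)$.

Now condition on $(\xi,\zeta)$, which determines $y'$. Left multiplication by an orthogonal matrix that fixes $\xi$ and $\zeta$ preserves the law of $\tilde Y$, and acts on $w$ by the same matrix. So the component of $w$ orthogonal to $\mathrm{span}(\xi,\zeta)$ has a uniform direction. Altogether,
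$$\big|\langle w,y'\rangle-\langle w,\hat\xi\rangle\langle\hat\xi,y'\rangle\big|\le C\|y'\|\frac{\log n}{\sqrt n}\le C\sqrt\rho\,\|y\| .$$
Combine this with (14) and (15). Since $0.9\sqrt2\sqrt{4/5}>1.13$, the first inequality of (8) follows. $\square$

## C Proof of Proposition 5

We use the Hermite expansion for non-Gaussian component analysis, as in Mao and Wein [2021]. Let $\mathsf h_i$ be the orthonormal Hermite polynomials. Put $c_i=\mathbb E\mathsf h_i(\xi)$ and $f(x)=\sum_ic_i^2x^i$.

For unit vectors $u,u'$ and a standard Gaussian vector $Z$,
$$\mathbb E[\mathsf h_i(\langle u,Z\rangle)\mathsf h_j(\langle u',Z\rangle)]=\mathbb 1(i=j)\langle u,u'\rangle^i .$$
Hence the largest squared planted mean of a polynomial as in the statement equals
$$\sum_{j=1}^{\mathcal D}\mathbb E\langle u,u'\rangle^j\,[x^j]f(x)^{n(L-1)},\tag{16}$$
where $u,u'$ are independent and uniform, and $[x^j]$ extracts a coefficient.

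We have $c_0=1$, $c_1=c_2=0$ and $c_i=0.9^{i/2}\,\mathbb E\mathsf h_i(\chi)$. The representation $\mathsf h_i(x)=\mathbb E(x+\sqrt{-1}\,Z')^i/\sqrt{i!}$ gives $|\mathsf h_i(x)|\le2^i(|x|^i+1)$. Since $\mathbb E\chi^2=1$ and $|\chi|\le\rho^{-1/2}$, it follows that $|c_i|\le2^{i+1}\rho^{1-i/2}$ for $i\ge3$. Thus
$$f(x)\le1+Cx^3/\rho\qquad\text{for }0\le x\le\rho/8 .$$

For $j\le\mathcal D$, take $x_j=2\sqrt{j/d}$, which is $o(\rho/L)$. Then $nLx_j^3/\rho=o(1)\,j$, uniformly in $j$. Moreover $|\mathbb E\langle u,u'\rangle^j|\le(j/d)^{j/2}$, and $f$ has nonnegative coefficients. The $j$-th term of (16) is therefore at most
$$(j/d)^{j/2}\,x_j^{-j}\big(f(x_j)^{nL}-1\big)\le2^{-j}\big(e^{o(1)j}-1\big).$$
The sum of these bounds tends to zero. $\square$
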